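\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\piav}{\Pi^{\mathrm{av}}_B}
\newcommand{\pisim}{\Pi^{\mathrm{sim}}_B}
\newcommand{\Sav}{\hat S^{\mathrm{av}}}
\newcommand{\Nav}{\hat N^{\mathrm{av}}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bO}{\mathbf{O}}

\begin{document}

\title{On Error Control for Stable Predictor Selection in Time Series:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Bijral's bound on the number of low probability predictors selected by block pair averaging, with the original hypotheses and constant. The known proof imports a sharp Markov inequality for unimodal distributions. Ours draws one straight line under the tail of the distribution and sums it. Bijral's theorem also asserts a second bound, on omitted predictors. We show that this bound is false as stated and prove replacements.
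\end{abstract}

\section{Introduction}

Stability selection runs a selection method on many half-samples and keeps the predictors that are chosen often. Its appeal is a finite sample error bound that applies to any base method. For time series, \citet{bijral} forms the half-samples from well separated blocks and calls the resulting score the block pair average (BPA).

Theorem 1 of that paper asserts two inequalities for $\beta$-mixing data. The first limits the low probability predictors that BPA selects, and the second limits the high probability predictors that it omits. The difficult step in the argument is a citation, namely the unimodal Markov inequality of \citet{shah}. This note replaces that step by a direct argument.

\subsection{Contribution}

We prove the first inequality at full strength. The idea is that the tail function of a unimodal law lies either above its tangent at the threshold, or above its chord from zero to the threshold. Summing the line bounds a truncated mean from below. A truncated variable is bounded, so its mean changes little when the blocks are made independent. We do not need to find an extremal distribution, use a mixture representation, or locate the mode. Sections \ref{sec:line} and \ref{sec:main} replace both the original argument and the proof of the inequality it cites.

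The original argument also treats the selection probability on the observed series as equal to the one on independent blocks. These can differ. Section \ref{sec:obs} closes this gap at no cost in the constant, and a reader who adopts the original convention can skip it.

The second inequality cannot be proved, because it fails even for i.i.d.\ data. Theorem \ref{thm:omit} records this and gives valid bounds in its place.

\subsection{Related Work}

Stability selection is due to \citet{mb}. The passage from average to simultaneous selection, and the final sum over predictors, come from that paper and from \citet{shah}. The latter introduced complementary pairs and the constant $C(\phi,B)$ below. They obtain it from a Markov inequality for unimodal laws on a grid, proved in their appendix (Theorem 3, or Theorem 9 in the arXiv version). \citet{bijral} combined that inequality with the independent block method of \citet{yu}, and we use the same blocks.

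Comparing a decreasing density with its value at the threshold, which amounts to drawing a tangent to the tail, is a classical way to prove Gauss's inequality. See \citet[p.~256]{cramer}, and \citet{pukelsheim} and \citet{klaassen} for this and other proofs. For a decreasing mass function, \citet{huber} proves $\Pb(X\ge m)\le \E X/(2m-1)$ by analyzing a maximizer. Here the mode is unknown, the support is bounded, and the mean is known only under a nearby law. What we add to the classical device is a choice of slope that handles an arbitrary mode, and its use with truncated means.

\section{Preliminaries}

Let $\Z_1,\dots,\Z_T$ be strictly stationary in $\mathbb{R}^p$, with $T=2\mu_Ta_T$ and $\mu_T\ge2$. Cut the series into consecutive blocks of length $a_T$ and keep the $\mu_T$ odd ones. We write $\Pb,\E$ for the observed series. We write $\tP,\tE$ when the odd blocks are replaced by independent blocks, each with its original law.

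The mixing coefficient $\beta_t$ is the supremum over $i$ of the total variation distance between the joint law of $(\Z_j)_{j\le i}$ and $(\Z_j)_{j\ge i+t}$ and the product of their laws. Given any $n$ odd blocks, making the last one independent of the others moves their joint law by at most $\beta_{a_T}$. By induction, their joint law is within $(n-1)\beta_{a_T}$ of the product law. This is Lemma 4.1 of \citet{yu}. Hence, for any function $h$ of the odd blocks and of independent auxiliary randomness,
\begin{equation}\label{eq:yu}
0\le h\le M\quad\Longrightarrow\quad |\E h-\tE h|\le M\varepsilon,
\qquad \varepsilon:=(\mu_T-1)\beta_{a_T}.
\end{equation}

A mass function $f$ on the integers is \emph{unimodal} if it is nondecreasing up to some point and nondecreasing from there on. Each set $\{f\ge\lambda\}$ is then an interval.

\section{Stable Predictor Selection}

A half-sample consists of $\lfloor\mu_T/2\rfloor$ odd blocks, and so has $l_T=\lfloor\mu_T/2\rfloor a_T$ observations. The base procedure $\hat S_{l_T}$ is a measurable map from the observations in a half-sample to subsets of $\{1,\dots,p\}$. Its complement is $\hat N_{l_T}$.

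\subsection{Definitions}

Independently of the data, draw $B$ uniformly random pairs $(\bO_{2j-1},\bO_{2j})$ of disjoint half-samples. For a predictor $k$, let $I_j$ indicate that the base procedure selects $k$ on $\bO_j$.

\begin{definition}
The block pair average and the simultaneous selection score are
\[
\piav(k)=\frac1{2B}\sum_{j=1}^{2B}I_j,\qquad
\pisim(k)=\frac1B\sum_{j=1}^{B}I_{2j-1}I_{2j}.
\]
BPA selects $\Sav=\{k:\piav(k)\ge\phi\}$ and omits its complement $\Nav$.
\end{definition}

\begin{definition}
The selection probability of $k$ is $p_k=\E I_1$, and its independent block version is $\tilde p_k=\tE I_1$. Put $L_\theta=\{k:p_k\le\theta\}$ and $H_\theta=\{k:p_k>\theta\}$.
\end{definition}

Under $\tP$, and given the sampled indices, the two members of a pair are independent and each selects $k$ with probability $\tilde p_k$. Also, a half-sample has at most $\mu_T/2$ blocks. Therefore
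\begin{equation}\label{eq:means}
\E\piav(k)=p_k,\qquad \tE\piav(k)=\tilde p_k,\qquad
\tE\pisim(k)=\tilde p_k^{\,2},\qquad |p_k-\tilde p_k|\le\varepsilon/2.
\end{equation}

\begin{definition}
The pair $(\phi,\theta)$ is \emph{admissible} if $\phi\in\{\frac12+\frac1B,\frac12+\frac3{2B},\dots,1\}$, $0<\theta<1/\sqrt3$, and either $\phi>\frac34$ or $\phi>\min(\frac12+\theta^2,\frac12+\frac1{2B}+\frac34\theta^2)$. We then set
\[
C=C(\phi,B)=
\begin{cases}
\dfrac1{2(2\phi-1-1/(2B))}, & \phi\le\frac34,\\[2.5ex]
\dfrac{4(1-\phi+1/(2B))}{1+1/B}, & \phi>\frac34.
\end{cases}
\]
\end{definition}

\subsection{Assumptions}

We keep the numbering of \citet{bijral}, whose Assumption 3 does not enter the theorem.
\begin{itemize}
\item \textbf{Assumption 1}: $p_k\ge p_0/p$ for all $k$, where $0<p_0<p$ counts the signal predictors.
\item \textbf{Assumption 2}: $\beta_t\le c_\beta/t^r$ for some $c_\beta,r>0$.
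\item \textbf{Assumption 4}: $B\pisim(k)$ has a unimodal law for every $k\in L_\theta$.
\end{itemize}
Write $\rho=\min(p_0/p,\,1-p_0/p)\le\frac12$.

\section{Block Pair Averaging - Analysis}

\begin{theorem}\label{thm:main}
Let $(\phi,\theta)$ be admissible, let Assumptions 1, 2 and 4 hold, and suppose that
\begin{equation}\label{eq:block}
\frac{Tc_\beta}{C}\max\left(\frac1{(p_0/p)^2},\frac1{(1-p_0/p)^2}\right)\le a_T^{r+1}.
\end{equation}
Then
\begin{equation}\label{eq:first}
\E|\Sav\cap L_\theta|\le 2\theta C\,\E|\hat S_{l_T}\cap L_\theta|.
\end{equation}
The same holds with $\tilde p_k$ in place of $p_k$ in Assumption 1 and in $L_\theta$, and with $\tE$ on the right of \eqref{eq:first}. In that version Assumption 4 may be imposed under either $\Pb$ or $\tP$.
\end{theorem}

The theorem rests on the following bound for a single predictor, which needs neither Assumptions 1 and 2 nor \eqref{eq:block}.

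\begin{proposition}\label{prop:one}
Let $(\phi,\theta)$ be admissible and $\tilde p_k\le\theta$. If $B\pisim(k)$ is unimodal under $\Pb$ or under $\tP$, then
\[
\Pb(k\in\Sav)\le C\tilde p_k^{\,2}+2\varepsilon .
\]
\end{proposition}

The second assertion of \citet[Theorem 1]{bijral} is that the hypotheses of Theorem \ref{thm:main} also give
\begin{equation}\label{eq:second}
\E|\Nav\cap H_\theta|\le2(1-\theta)C\,\E|\hat N_{l_T}\cap H_\theta|.
\end{equation}

\begin{theorem}\label{thm:omit}
\begin{enumerate}
\item[(a)] For every $a_T$ and every $\mu_T\ge2$, there is an i.i.d.\ example that satisfies the hypotheses of Theorem \ref{thm:main} and violates \eqref{eq:second}.
\item[(b)] For admissible $(\phi,\theta)$, \eqref{eq:second} always holds with $2(1-\theta)C$ replaced by $(1-\phi+\frac1{2B})^{-1}$.
\item[(c)] Let $(\phi,1-\theta)$ be admissible, and let Assumption 2 and \eqref{eq:block} hold. Suppose that for each $k\in H_\theta$ we have $1-p_k\ge\rho$ and $\sum_{j=1}^B(1-I_{2j-1})(1-I_{2j})$ is unimodal. Then
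\[
\E\bigl|\{k:\piav(k)\le1-\phi\}\cap H_\theta\bigr|\le2(1-\theta)C\,\E|\hat N_{l_T}\cap H_\theta|.
\]
\end{enumerate}
\end{theorem}

\begin{enumerate}
\item \emph{Remark 1.} The two versions of Theorem \ref{thm:main} match two readings of the original. Its statement refers to the observed series. Its proof uses unimodality under $\tP$ and equates $\tE\pisim(k)$ with the squared selection probability, so in effect it works with $\tilde p_k$.
\item \emph{Remark 2.} The original statement prints $l_T=\lfloor\mu_T/2\rfloor$ and $a_T=\lfloor T/4\rfloor$, while its definitions give $l_T=\lfloor\mu_T/2\rfloor a_T$. We follow the definitions and allow every block length, including the printed one.
\item \emph{Remark 3.} With $\varepsilon=0$, the proof of Proposition \ref{prop:one} gives the unimodal bound of \citet[Theorem 2]{shah} with their exact constant.
\item \emph{Remark 4.} The original derivation of \eqref{eq:second} infers from $1-\piav(k)>1-\phi$ that the simultaneous omission score is at least $2\phi-1$. That inference requires $1-\piav(k)\ge\phi$, which is the event in part (c). The omission bound of \citet[Theorem 1(ii)]{shah} is likewise for thresholds below $\frac12$.
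\end{enumerate}

\section{Conclusion}

The BPA bound on selected predictors follows from one linear minorant of a unimodal tail and the total variation estimate for separated blocks. It holds with its original constant whether selection probabilities are computed on the observed series or on independent blocks. The companion bound on omitted predictors needs a different constant or a different threshold.

\section{Appendix}

Fix a predictor $k$, and put
\[
X=B\pisim(k),\qquad m=B(2\phi-1)\in\{2,\dots,B\},\qquad A=\{k\in\Sav\},\qquad \alpha=\Pb(X\ge m).
\]
Summing $I_{2j-1}I_{2j}\ge I_{2j-1}+I_{2j}-1$ over $j$ shows that $A\subseteq\{X\ge m\}$, so $\Pb(A)\le\alpha$.

To treat both formulas for $C$ at once, let
\[
K=\min(2m-1,B),\qquad d=K+1-m\in\{1,\dots,m\}.
\]
Thus $K=2m-1$ if $\phi\le\frac34$, and $K=B$ if $\phi>\frac34$. In both cases, substitution gives
\begin{equation}\label{eq:C}
\frac{CK}{B}=\frac{2d}{m+d}\in\Bigl[\frac dm,\,1\Bigr].
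\end{equation}

\subsection{A Line Below the Tail}\label{sec:line}

\begin{lemma}\label{lem:line}
Let $X$ be any unimodal random variable on $\{0,\dots,B\}$, and let $\alpha=\Pb(X\ge m)$. Then at least one of the following holds:
\begin{align}
\E\min(X,K)&\ge B\alpha/C, \label{eq:tan}\\
2\,\E\min(X,m)&\ge m-1+(m+1)\alpha. \label{eq:chord}
\end{align}
\end{lemma}

\begin{proof}
Let $f(x)=\Pb(X=x)$ and $U(x)=\Pb(X\ge x)$, so that $\E\min(X,j)=\sum_{x=1}^jU(x)$. Consider the line
\[
\ell(x)=\alpha+\lambda(m-x),\qquad \lambda=\min\Bigl(f(m),\frac{1-\alpha}m\Bigr).
\]
The increment of $U-\ell$ from $x$ to $x+1$ is $\lambda-f(x)$, and $\{f\ge\lambda\}$ is an interval containing $m$. So on $\{0,\dots,m\}$ the difference $U-\ell$ first rises and then falls, where either phase may be empty. It is nonnegative at $0$ and zero at $m$. Hence $U\ge\ell$ on $\{0,\dots,m\}$.

\emph{Chord.} If $\lambda=(1-\alpha)/m$, summing over $1\le x\le m$ gives \eqref{eq:chord}.

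\emph{Tangent.} Otherwise $\lambda=f(m)$ is smaller than $(1-\alpha)/m$, which is the average of $f(0),\dots,f(m-1)$. Unimodality then forces $f(x)\le\lambda$ for $x\ge m$, so $U\ge\ell$ at every integer $x\ge0$. If $d<m$, then $K=B$ and $0=U(B+1)\ge\alpha-\lambda d$. Thus $\lambda(m-d)\ge\alpha(m-d)/d$, and this is trivially true for $d=m$ as well. Summing over $1\le x\le K$ and using \eqref{eq:C},
\[
\E\min(X,K)\ge K\Bigl(\alpha+\frac{\lambda(m-d)}2\Bigr)\ge K\alpha\,\frac{m+d}{2d}=\frac{B\alpha}C. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:one} and of Theorem \ref{thm:main} for $\tilde p_k$}\label{sec:main}

Admissibility gives $B\theta^2\le K/3$. This is immediate for $\phi>\frac34$. For $\phi\le\frac34$ it follows from $B\theta^2<\max(\frac m2,\frac{2(m-1)}3)\le\frac{2m-1}3$. Next, for any $q$ with $w:=Bq^2/K\le\frac13$,
\begin{equation}\label{eq:arith}
2Bq^2-(m-1)\le w(2d-m+1)\le w(m+1)\frac dm\le(m+1)Cq^2.
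\end{equation}
The three steps use $3w\le1$, then $(m-1)(m-d)\ge0$, then \eqref{eq:C}.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Let $q=\tilde p_k$, and suppose that $X$ is unimodal under $\Pb$. By \eqref{eq:yu} and \eqref{eq:means},
\[
\E\min(X,j)\le Bq^2+j\varepsilon .
\]
If \eqref{eq:tan} holds, this gives $\alpha\le Cq^2+\varepsilon$, because $CK\le B$. If \eqref{eq:chord} holds, then by \eqref{eq:arith}
\[
(m+1)\alpha\le2Bq^2-(m-1)+2m\varepsilon\le(m+1)(Cq^2+2\varepsilon).
\]
If instead $X$ is unimodal under $\tP$, the same computation under $\tP$ has no error term and gives $\tP(A)\le Cq^2$. Then $\Pb(A)\le Cq^2+\varepsilon$ by \eqref{eq:yu}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\tilde p_k$]
Let $k\in L_\theta$ and $q=\tilde p_k$, so that $\rho\le q\le\theta$. Assumption 2 and \eqref{eq:block} give
\begin{equation}\label{eq:eps}
\varepsilon\le\frac{Tc_\beta}{2a_T^{r+1}}\le\frac{C\rho^2}2 .
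\end{equation}
Proposition \ref{prop:one} therefore yields
\begin{equation}\label{eq:goal}
\Pb(A)\le2Cq^2\le2\theta Cq.
\end{equation}
Summing over $k\in L_\theta$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for $p_k$}\label{sec:obs}

This section supplies the step that is absent from the original argument.

\begin{proof}
It suffices to prove \eqref{eq:goal} for $q=p_k\in[\rho,\theta]$. If $\tilde p_k\le q$, it follows from Proposition \ref{prop:one} and \eqref{eq:eps}. So let $\tilde p_k>q$, put
\[
u=Cq^2,\qquad s=Cq,\qquad \bar q=(q+\tilde p_k)/2,
\]
and suppose for a contradiction that $\Pb(A)>2u$. Then $q=\E\piav(k)\ge\Pb(A)/2>u$. Together with \eqref{eq:eps} and \eqref{eq:means}, this gives
\[
s<1,\qquad \varepsilon\le\min(u/2,\,C/8),\qquad q<\bar q\le q+\varepsilon/4\le9q/8.
\]

We cancel the difference between $q$ and $\tilde p_k$ with the correction $W=B\bar q\,(1-2\piav(k))$. Indeed,
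\[
X+W=\sum_{j=1}^B\bigl[(1-\bar q)I_{2j-1}I_{2j}+\bar q(1-I_{2j-1})(1-I_{2j})\bigr]\ge0,
\]
and \eqref{eq:means} gives $\tE(X+W)-\E W=B\bigl(\tilde p_k^{\,2}-2\bar q(\tilde p_k-q)\bigr)=Bq^2$. Apply \eqref{eq:yu} to $\min(X+W,R)$, where $R\ge0$ is a constant. For any bounded random variable $G$ we obtain
\begin{equation}\label{eq:center}
G\le X\ \text{ and }\ G+W\le R\quad\Longrightarrow\quad \E G\le Bq^2+R\varepsilon.
\end{equation}
We now follow the two alternatives of Lemma \ref{lem:line}.

\medskip\noindent\emph{Tangent.} Suppose that \eqref{eq:tan} holds. Let $G=0$ on $\{X\ge m\}\setminus A$, and $G=\min(X,K)$ elsewhere. Since $K\le B/C$,
\[
\E G\ge B\alpha/C-K(\alpha-\Pb(A))\ge B\,\Pb(A)/C.
\]
On $A$ we have $W\le0$ and $G\le B/C$. Off $A$ we have $W\le B\bar q\le9B/(8C)$ and
\[
G\le m-1\le\frac{K^2}{4d}\le\frac B{2C},
\]
by $K=d+(m-1)$ and \eqref{eq:C}. So \eqref{eq:center} applies with $R=2B/C$. It gives $\Pb(A)\le u+2\varepsilon\le2u$, a contradiction.

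\medskip\noindent\emph{Chord.} Suppose that \eqref{eq:chord} holds, and let $G=\min(X,m)$. Since $G\le X\le B\piav(k)$, we can take $R=B\bar q+m(1-2\bar q)_+$ in \eqref{eq:center}. As $\alpha>2u$, we get
\begin{equation}\label{eq:dag}
m-1+2(m+1)u<2Bq^2+2R\varepsilon.
\end{equation}

First let $\phi>\frac34$, so that $K=B<2m$ and $C\le1$. Then $R\le m\max(1,2\bar q)\le4m/3$, because $2\bar q\le9/(4\sqrt3)$. With $\varepsilon\le C/8$, \eqref{eq:dag} implies
\[
m-1-mC/3+2\bigl((m+1)C-B\bigr)q^2<0.
\]
The left side is affine in $q^2$. It is nonnegative at $q^2=0$ since $m\ge2$, and at $q^2=\frac13$ by \eqref{eq:arith}. This contradicts $q^2\le\frac13$.

Now let $\phi\le\frac34$, so that $K=2m-1=B/C$. Then $Bq=Ks$, $Bq^2=Ku$ and $Bu=Ks^2$. With $\varepsilon\le u/2$, \eqref{eq:dag} and the definition of $R$ give
\begin{equation}\label{eq:R}
\frac{m-1}u-2m+4<R\le\frac98Ks+m(1-2q)_+ .
\end{equation}
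Since $2B\phi=B+m$, we also have $2B\piav(k)\ge2G+(B-m)\mathbf 1_A$ pointwise. Taking expectations and using \eqref{eq:chord} gives $2Bq>m-1+2(B+1)u$, which rearranges to
\[
K(2s-1)^2<1-4u.
\]
In particular $u<\frac14$.
\begin{itemize}
\item If $u>\frac16$, then $K\ge3$ gives $s<\frac23$, so $q=u/s>\frac14$. Now \eqref{eq:R} gives $2m<R\le\frac34K+\frac m2<2m$.
\item If $u\le\frac16$, then \eqref{eq:R} and $s<1$ give $2K<R\le\frac98K+m<2K$, since $m\le\frac23K$.
\end{itemize}
Both are impossible, so \eqref{eq:goal} holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:omit}}

\begin{proof}
(a) Take $p=2$ and $p_0=1$, and let the $\Z_t$ be i.i.d.\ uniform on $\{0,1\}^2$. The base procedure selects the coordinates that equal $1$ in its first observation, so $p_k=\tilde p_k=\frac12$ and Assumption 1 holds. Since $\beta_t=0$, Assumption 2 and \eqref{eq:block} hold with a small enough $c_\beta>0$. Take $\theta=\frac25$, $B=50$ and $\phi=\frac9{10}$. This choice is admissible and has $C=\frac{22}{51}$. Assumption 4 holds because $L_\theta$ is empty.

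Flipping every bit preserves the law of the data and turns $\piav(k)$ into $1-\piav(k)$. Hence $\Pb(\piav(k)<\phi)\ge\frac12$ for both predictors, and the left side of \eqref{eq:second} is at least $1$. The right side is $2\cdot\frac35\cdot\frac{22}{51}\cdot1=\frac{44}{85}$.

(b) Both $\piav(k)$ and $\phi$ are multiples of $\frac1{2B}$, so $k\in\Nav$ implies $1-\piav(k)\ge1-\phi+\frac1{2B}$. Apply Markov's inequality to $1-\piav(k)$, whose mean is $1-p_k$, and sum over $H_\theta$.

(c) The proof of \eqref{eq:goal} in Section \ref{sec:obs} used only admissibility, \eqref{eq:eps}, the bounds $\rho\le q\le\theta$, and unimodality for the predictor at hand. Apply it to the base procedure $\hat N_{l_T}$, with $1-p_k$ in place of $q$ and $1-\theta$ in place of $\theta$. For $k\in H_\theta$ it gives $\Pb(1-\piav(k)\ge\phi)\le2(1-\theta)C(1-p_k)$. Sum over $H_\theta$.
\end{proof}

\end{document}
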